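\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sL}{\mathscr{L}_{\tau}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\dmin}{\delta_{\min}}
\newcommand{\Icl}{I_{\mathrm{clique}}}
\newcommand{\Ist}{I_{\mathrm{star}}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{\bf How the regularizer controls the failure probability of spectral clustering under the mixed membership stochastic block model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularized spectral clustering is a standard tool for mixed membership community detection. Its regularizer $\tau$ is usually judged by the error on a typical network. This article asks how $\tau$ changes the probability that the method breaks down, in the sense that the leading eigenspace of the regularized Laplacian is far from its population version. Under the mixed membership stochastic block model with $n$ nodes and degrees of order $d$, where $d\to\infty$ and $d\le n^{a}$ for some $a<1/2$, we find the exponent of this probability with its sharp constant. The exponent is the smaller of the costs of an isolated clique and of a star when $\tau\to\infty$, and is given by a combinatorial minimum when $\tau$ is fixed. Its best value is $\frac12\sigma^{2}\log(n/d)$, where $\sigma\asymp d$ is the smallest nonzero singular value of the population adjacency matrix. This value is attained for $d\ll\tau\le(1-c)\sigma^{2}$, and by no $\tau=O(d)$. Larger regularizers can lower the exponent exactly when $d$ is polynomially smaller than $n^{1/3}$. The proofs rest on a regularized form of Hong's spectral inequality. We also give a membership estimator that attains the best exponent.
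\end{abstract}

\section{Introduction}

Community detection is a basic task in network analysis. When a node may belong to several communities, the usual model is the mixed membership stochastic block (MMSB) model of \citet{MMSB}. Spectral methods for it first compute $K$ leading eigenvectors and then read the memberships from a simplex formed by their rows \citep{JKL,MSC}. Every later step depends on the first one returning the right subspace.

In sparse networks the first step is often applied to the regularized Laplacian $L_\tau=(D+\tau I)^{-1/2}A(D+\tau I)^{-1/2}$ \citep{CCT,QR}. \citet{QR} and \citet{KW} take $\tau$ to be the average degree. \citet{JY} and \citet{LLV} analyze a related regularization, \citet{ZR} explain its benefit through small dangling sets, and \citet{DCT} use the Bethe--Hessian matrix to argue for a smaller $\tau$. All of these works concern typical networks.

\citet{QW} built two MMSB estimators on $L_\tau$, called SRSC and CRSC, and recommended $\tau$ of order $\log n$ for sparse networks. They gave an unusual reason for keeping $\tau$ moderate. Their error bounds hold with a ``parametric probability'', and they suggested that a large $\tau$ keeps the error small but lowers the chance that it is small. The probability in their theorems does not involve $\tau$, so the suggestion is informal. It leads to a question that does not seem to have been studied: \emph{what is the failure probability of regularized spectral clustering as a function of $\tau$, and which $\tau$ minimizes it?}

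The closest results concern the two ends of the range of $\tau$. For $\tau=0$, \citet{HKP} showed that the nontrivial spectrum of the Erd\H{o}s--R\'enyi graph concentrates once the degree exceeds $\frac12\log n$ by a constant factor. The limit $\tau=\infty$ corresponds to the adjacency matrix. There the upper tail of the top eigenvalue of the Erd\H{o}s--R\'enyi graph was found by \citet{CD}, \citet{BG}, \citet{BBG} and \citet{Basak}. In particular, \citet{Basak} discovered a competition between cliques and stars that changes winner at degree $n^{1/3}$. \citet{AB} treat deviations of the second eigenvalue on the smaller scale of the square root of the degree. For finite $\tau$ the entries of $L_\tau$ are dependent, and an outlying eigenvalue can be created by deleting edges as well as by adding them.

This paper makes four contributions. Below, $d$ is the order of the degrees.
\begin{itemize}
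\item We find the sharp exponent of the upper tail of $\|L_\tau-\sL\|$ on the scale of the signal, where $\sL$ is the population version of $L_\tau$. The same exponent governs the loss of the leading eigenspace, whatever tolerance defines the loss (Theorem \ref{Main}).
\item We find the most reliable regularizers (Corollary \ref{Choice}). The choice $\tau=d^{3/2}$ is always optimal, and fails with probability $\exp(-\Theta(d^{2}\log n))$. Every $\tau=O(d)$ is strictly worse. The loss suggested by \citet{QW} is real, but it needs $\tau$ of order at least $d^{2}$.
\item We prove a regularized form of the inequality of \citet{Hong} (Lemma \ref{Graphs}). It shows that no mixture of a clique and a star is cheaper than the better of the two.
\item We show that a trimmed version of SRSC estimates the memberships with the same failure exponent (Theorem \ref{Member}).
\end{itemize}

We use the following notation. $\|\cdot\|$ is the Euclidean or spectral norm, $X'$ is the transpose of $X$, $X(i,:)$ is a row, and $X(S,S)$ is a principal submatrix. Leading eigenvalues are those of largest magnitude, with ties broken arbitrarily, and $\lambda_j(X)$ is the $j$-th of them. $\one_S$ is the indicator vector of $S$, and $y_+=\max(y,0)$. Positive constants $c,C$ may change from line to line and depend on neither $n$ nor the small parameter $\epsilon$. We write $a_n\asymp b_n$ if $ca_n\le b_n\le Ca_n$. All statements are for large $n$.

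\section{Mixed Membership Stochastic Block Model}

Let $\Pi$ be an $n\times K$ matrix whose rows are probability vectors. Node $i$ is \emph{pure} if $\Pi(i,:)$ is a coordinate vector. Let $\tilde P$ be a symmetric nonnegative $K\times K$ matrix with largest entry $1$, let $\rho\in(0,1)$, and put
\[
\Omega=\rho\,\Pi\tilde P\Pi',\qquad d=\rho n,\qquad \ell=\log(1/\rho).
\]
The adjacency matrix $A$ is symmetric with zero diagonal, and the entries $A(i,j)$, $i<j$, are independent Bernoulli variables with means $\Omega(i,j)$.

Write $D_i=\sum_jA(i,j)$, $\delta_i=\sum_j\Omega(i,j)$ and $\dmin=\min_i\delta_i$. Let $D$ and $\sD$ be the diagonal matrices with entries $D_i$ and $\delta_i$. For a deterministic $\tau=\tau_n\ge0$, set $D_\tau=D+\tau I$, $\sD_\tau=\sD+\tau I$ and
\[
L_\tau=D_\tau^{-1/2}AD_\tau^{-1/2},\qquad \sL=\sD_\tau^{-1/2}\Omega\sD_\tau^{-1/2},\qquad W=L_\tau-\sL .
\]
Isolated nodes have zero rows in $L_\tau$, also when $\tau=0$.

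\section{Methodologies}

We first define failure. We then describe the small graphs that cause it, and finally give the estimator.

\subsection{The RSC step and its failure}

Let $\lambda_1,\dots,\lambda_K$ be the leading eigenvalues of $\sL$, with orthonormal eigenvectors $V=[\eta_1,\dots,\eta_K]$. The regularized spectral clustering (RSC) step, which SRSC and CRSC share, computes the corresponding matrix $\hat V$ for $L_\tau$. For a tolerance $\gamma\in(0,1)$, the failure event is
\[
\mathcal F_\gamma=\{\|\hat V\hat V'-VV'\|>\gamma\}.
\]

\subsection{The isolated clique and the star}\label{secSmall}

For a graph $H$, let $A_H$ and $D_H$ be its adjacency and degree matrices, and let $L_\tau(H)$ be its own regularized Laplacian. Thus
\[
\|L_\tau(H)\|=\max_{z\ge0}\frac{z'A_Hz}{z'(D_H+\tau I)z}.
\]
A connected graph with $v$ nodes and $v-1+q$ edges is said to have \emph{cycle rank} $q$. For $0<t<1$ define
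\[
k(t)=\frac{\tau t}{1-t}.
\]
Fix a level $\theta\in(0,1)$ and put $k=k(\theta)$ and $x=(1+\tau)\theta^{2}$. There are two simple ways to produce an eigenvalue $\theta$.

An isolated clique on $v$ nodes has eigenvalue $(v-1)/(v-1+\tau)$, which reaches $\theta$ at $v=k+1$. On the scale of log-probabilities, each of its edges costs about $\ell$ and the isolation of each node costs about $\dmin$. A star with $\Delta$ leaves has squared eigenvalue $\Delta/((\Delta+\tau)(1+\tau))$. It can reach $\theta$ only if $x<1$, and for large $\tau$ it then needs about $k^{2}/(1-x)$ leaves, each costing about $\log d$. This suggests the two exponents
\begin{equation}\label{exponents}
\Icl=k\dmin+\frac{k^{2}\ell}{2},\qquad
\Ist=\frac{k^{2}\log d}{(1-x)_+},
\end{equation}
where $\Ist=\infty$ if $x\ge1$. The critical level $\theta=(1+\tau)^{-1/2}$ also appears in the Bethe--Hessian correspondence of \citet{DCT}. The next lemma compares an arbitrary graph with these two.

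\begin{lem}\label{Graphs}
Let $H$ be connected with $v$ nodes and cycle rank $q$. Let $0<t<1$ and $\|L_\tau(H)\|\ge t$. Then
\begin{itemize}
\item[(a)] $v-1\ge k(t)$;
\item[(b)] $\sqrt{2q}\ge k\big(t-(1+\tau)^{-1/2}\big)$ if $t>(1+\tau)^{-1/2}$;
\item[(c)] $(\tau t)^{2}\le 2q+\max\{\tau t,\ (1-\tau t^{2})(v-1)\}$.
\end{itemize}
\end{lem}

Letting $\tau\to\infty$ in (c) gives $\|A_H\|^{2}\le2q+v-1$, which is the inequality of \citet{Hong}. Regularization discounts the edges of a spanning tree by the factor $1-\tau t^{2}$ and leaves the weight of the other edges unchanged.

For fixed $\tau$ the relevant graphs have bounded size. Let $v_q(t)\in\mathbb N\cup\{\infty\}$ be the least number of nodes of a connected graph $H$ with cycle rank $q$ and $\|L_\tau(H)\|\ge t$, and put
\begin{equation}\label{finite}
J(t)=\min_{q\ge0}\{v_q(t)\dmin+q\ell\}.
\end{equation}
By Lemma \ref{Graphs}(a), the clique on $\max\{2,\lceil k(t)\rceil+1\}$ nodes has the fewest nodes among all these graphs. Hence only $q\le\binom{\lceil k(t)\rceil}{2}$ matters in \eqref{finite}. Each $v_q$ is nondecreasing, so outside a countable set $\Gamma_\tau\subset(0,1)$ every $v_q$ is locally constant. It follows that each $t\notin\Gamma_\tau$ has a neighborhood, independent of $n$, on which $J$ is constant.

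\subsection{The algorithm: trimmed SRSC}

SRSC finds the corners of the simplex by the successive projection (SP) algorithm, which one outlying row can mislead. We therefore discard rows with few close neighbors, an idea taken from \citet{JKMTW}. The inputs are $A$, $K$, $\tau$, a radius $r>0$, and a lower bound $c_0n$ on the number of pure nodes in each community.
\begin{itemize}
\item \texttt{RSC step.} Compute $X=\sqrt{n/(\bar d+\tau)}\,D_\tau^{1/2}\hat V$, where $\bar d=n^{-1}\sum_iD_i$.
\item \texttt{Corner hunting step.} Keep the rows of $X$ that have at least $c_0n/2$ rows within distance $r$. Stop if the kept rows do not span $\mathbb R^{K}$. Otherwise run SP on them: $K$ times, select the longest row and project all rows onto its orthogonal complement. Let $\hat{\mathcal I}$ be the selected indices.
\item \texttt{Membership reconstruction step.} Take the entrywise positive part of $XX(\hat{\mathcal I},:)^{-1}$ and scale each row to have sum one, replacing zero rows by the uniform vector. Call the result $\hat\Pi$.
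\end{itemize}
The mixed-Hamming error of $\hat\Pi$ is the minimum over permutation matrices $\mathcal P$ of $n^{-1}\sum_i\|(\hat\Pi\mathcal P-\Pi)(i,:)\|_1$.

\section{Main Results}

The following two assumptions are in force from now on.
\begin{itemize}
\item[(A1)] $d\to\infty$, and $d\le n^{a}$ for a constant $a<1/2$.
\item[(A2)] $K\ge2$ and $\tilde P$ are fixed, $\tilde P$ is nonsingular with positive entries, and each community has at least $c_0n$ pure nodes for a constant $c_0>0$.
\end{itemize}
The degree may grow arbitrarily slowly, and the memberships of the remaining nodes are arbitrary. Note that $\ell\asymp\log n$ and $cd\le\delta_i\le d$. Since $\delta_i$ is a linear function of $\Pi(i,:)$, at least $c_0n$ nodes have $\delta_i=\dmin$. Put
\[
s=\frac{d}{d+\tau},\qquad \sigma=|\lambda_K(\Omega)|,\qquad \xi=(\log d)^{-5}.
\]

\begin{lem}\label{Pop}
All entries of $\sL$ are of order $s/n$, and $\sigma\asymp d$. Moreover $|\lambda_K|\asymp\lambda_1\asymp s$ and $|\lambda_K|\le(1-c)\lambda_1\le1-c$. The entries of $V$ are $O(n^{-1/2})$, and $\eta_1$ can be chosen with all entries positive and of order $n^{-1/2}$.
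\end{lem}

We call a probability \emph{negligible} if it is at most $\exp(-\omega_nd^{2}\log n)$ for some $\omega_n\to\infty$. The next two lemmas show that, outside a negligible event, failure is decided by small sets of nodes and is either slight or total. Define
\[
\Lambda=\max_{|S|\le\xi n}\|L_\tau(S,S)\|.
\]

\begin{lem}\label{Local}
There is an event $\mathcal E$, whose complement has negligible probability, on which the following hold.
\begin{itemize}
\item[(a)] $\bar d\asymp d$, all degrees are at most $\xi n/2$, and at most $\xi^{2}n$ nodes have $|D_i-\delta_i|>\xi^{2}d$. Every set of at most $\xi n$ nodes spans at most $\xi^{2}nd$ edges.
\item[(b)] $\|Wy\|\le C\xi s\sqrt n\,\|y\|_\infty$ for every $y\in\mathbb R^n$.
\item[(c)] $\big|\|W\|-\Lambda\big|\le C\sqrt\xi\,s$.
\end{itemize}
\end{lem}

\begin{lem}\label{Dichotomy}
Fix $\epsilon\in(0,1)$. Uniformly on $\mathcal E$,
\[
\|\hat V\hat V'-VV'\|=\begin{cases}o(1),&\text{if }\|W\|\le(1-\epsilon)|\lambda_K|,\\ 1-o(1),&\text{if }\|W\|\ge(1+\epsilon)|\lambda_K|.\end{cases}
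\]
\end{lem}

\subsection{The failure exponent}

Let $\theta=\theta_n$ be a level with $\theta\asymp s$ and $\limsup\theta<1$. By Lemma \ref{Pop}, $\theta=|\lambda_K|$ is such a level. Then $k\asymp\min(\tau,d)$. We define the exponent $I$ under either of two conditions.
\begin{itemize}
\item[(B1)] $\tau\to\infty$ and $\liminf\big(|1-x|+\log d/\log n\big)>0$. Put $I=\min\{\Icl,\Ist\}$.
\item[(B2)] $\tau$ is constant and $\theta\to\theta_0\notin\Gamma_\tau$. Put $I=J(\theta_0)$.
\end{itemize}
The side conditions only remove levels at which these formulas can jump. In both cases $I\to\infty$ and $I=O(d^{2}\log n)$.

\begin{lem}\label{Upper}
Under (B1) or (B2), suppose that either $\tau=O(d)$ or $\tau/d\to\infty$. For every small fixed $\epsilon>0$, the probability of $\Lambda\ge(1-\epsilon)\theta$ is at most $ne^{-(1-C\epsilon)I}$ plus a negligible term.
\end{lem}

\begin{lem}\label{Lower}
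Under (B1) or (B2), for every small fixed $\epsilon>0$, the probability of $\Lambda\ge(1+\epsilon)\theta$ is at least $c\min\{1,ne^{-(1+C\epsilon)I}\}$.
\end{lem}

These lemmas give our main result.

\begin{thm}\label{Main}
Under (B1) or (B2),
\[
-\log\PP(\|L_\tau-\sL\|\ge\theta)=(I-\log n)_++o(I).
\]
If $\theta=|\lambda_K|$, then for every fixed $\gamma\in(0,1)$ also
\[
-\log\PP(\mathcal F_\gamma)=(I-\log n)_++o(I).
\]
\end{thm}

Table \ref{tab} lists the regimes for $\theta=|\lambda_K|$. Its last two rows use that $k\sim\sigma$ and $x\sim\sigma^{2}/\tau$ when $\tau\gg d$.

\begin{table}[ht]
\centering
\caption{The failure exponent $I$, up to a factor $1+o(1)$.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Regularizer & $I$ & Main cost\\
\midrule
fixed, with $d\gg\log n$ & $\max\{2,\lceil k\rceil+1\}\dmin$ & isolating a clique\\
$1\ll\tau\ll d/\log n$ & $k\dmin\asymp\tau d$ & isolating a clique\\
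$1+d/\log n\ll\tau=O(d)$ & $k^{2}\ell/2\asymp\tau^{2}\log n$ & filling a clique\\
$d\ll\tau\le(1-c)\sigma^{2}$ & $\sigma^{2}\ell/2$ & filling a clique\\
$\tau\ge(1+c)\sigma^{2}$ & $\sigma^{2}\min\{\ell/2,\ \log d/(1-\sigma^{2}/\tau)\}$ & a clique or a star\\
\bottomrule
\end{tabular}
\end{table}

\begin{rem}
(The two ends of the range) For $\tau=0$ we get $I=2\dmin$, which crosses $\log n$ at the degree $\frac12\log n$ found by \citet{HKP}. For $\tau\gg d^{2}$ we get $I\sim\sigma^{2}\min\{\ell/2,\log d\}$. This is the analogue, for the centered matrix of an inhomogeneous graph, of the rate in \citet[Theorem 1.1]{Basak}.
\end{rem}

\subsection{The most reliable regularizer}

\begin{cor}\label{Choice}
Fix $\gamma\in(0,1)$ and define $R$ by $\PP(\mathcal F_\gamma)=\exp(-R\,\sigma^{2}\ell/2)$.
\begin{itemize}
\item[(a)] For every sequence $\tau\ge0$, $\limsup R\le1$.
\item[(b)] If $\tau=O(d)$ then $\limsup R<1$. If $\tau=o(d)$ then $R\to0$.
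\item[(c)] If $\tau/d\to\infty$ and $\limsup\tau/\sigma^{2}<1$, then $R\to1$.
\item[(d)] If $\tau/\sigma^{2}\to b\in(1,\infty]$ and $\log d/\log n\to\alpha$, then
\[
R\to\min\Big\{1,\ \frac{2\alpha}{(1-\alpha)(1-1/b)}\Big\}.
\]
\end{itemize}
\end{cor}

The limit in (d) is below $1$ exactly when $\alpha<1/3$ and $b>(1-\alpha)/(1-3\alpha)$. When $d=n^{o(1)}$ the change is abrupt: as $\tau$ passes $\sigma^{2}$, the limit of $R$ drops from $1$ to $0$. For example, take $d=\log^{2}n$. The four choices $\tau=0$, $\tau=0.1\log n$, $\tau=d^{3/2}$ and $\tau=d^{3}$ have failure exponents of the respective orders
\[
\log^{2}n,\qquad \log^{3}n,\qquad \log^{5}n,\qquad \log^{4}n\,\log\log n .
\]

\begin{rem}
(Comparison to Lemma 5.2 in \citet{QW}) That lemma assumes $\tau=O(d)$. With $u=\log(n^{\alpha}K^{-\beta})$ in its notation, it bounds $\|W\|$ by $C\sqrt{du}/(\tau+\dmin)$ outside an event of probability about $ne^{-4u}$. The bound is below $|\lambda_K|$ only if $u=O(d)$, so it can certify an exponent of order $d$ at most. Under (B1) the true exponent is of larger order. Within the range $1\ll\tau=O(d)$ its order is $\tau d+\tau^{2}\log n$, so in this range a larger regularizer makes success more likely.
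\end{rem}

\subsection{Performance guarantee for trimmed SRSC}

A guarantee for every single node cannot be this reliable. Some node is isolated with probability at least $e^{-(1+o(1))\dmin}$, and every eigenvector with a nonzero eigenvalue vanishes there. For the mixed-Hamming error, the full exponent is attained.

\begin{thm}\label{Member}
There are constants $r_0,C_0>0$ with the following property. Fix $r\in(0,r_0]$, let $\theta=|\lambda_K|$, and suppose that $\tau\to\infty$ and $\liminf x>1$. Then the probability that trimmed SRSC stops, or has mixed-Hamming error above $C_0r$, is
\[
\exp\{-(1+o(1))\Icl\}.
\]
In particular, for $\tau=d^{3/2}$ it is $\exp\{-(\frac12+o(1))\sigma^{2}\log(n/d)\}$.
\end{thm}

\section{Discussion}

We have computed how the failure probability of the RSC step depends on $\tau$. Raising $\tau$ enlarges the smallest isolated clique that can imitate a community, and this gain is complete only when $\tau\gg d$. A star cannot imitate a community while $1\ll\tau\le(1-c)\sigma^{2}$, however many leaves it has. Between $d$ and $d^{2}$ the method has both protections. For $d=n^{o(1)}$ its failure exponent is then larger, by an unbounded factor, than at either end of the range of $\tau$.

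The results are asymptotic and concern reliability only. They do not say that $\tau=d^{3/2}$ minimizes the typical error. We have not treated bounded $d$, degrees of order $\sqrt n$ and above, growing $K$, data-dependent $\tau$, or the levels excluded in (B1) and (B2). The degree-corrected model is a natural next case, because its nodes of low expected degree are cheap to isolate but expensive to join.

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Deterministic bounds}

\subsection{Proof of Lemma \ref{Graphs}}
\begin{proof}
We may assume $\tau>0$. For any graph $F$, the form $z'A_Fz$ is at most $z'D_Fz$ and at most $\|A_F\|\|z\|^{2}$. Hence
\begin{equation}\label{basic}
\|L_\tau(F)\|\le\frac{\|A_F\|}{\|A_F\|+\tau}.
\end{equation}
Since $\|A_H\|\le v-1$, this gives (a).

(b) Split $H$ into a rooted spanning tree $T$ and a graph $Q$ with $q$ edges. For a node $j$ with parent $i$, use $2z_iz_j\le(1+\tau)^{1/2}z_j^{2}+(1+\tau)^{-1/2}z_i^{2}$. Summing over $j$ gives $z'A_Tz\le(1+\tau)^{-1/2}z'(D_T+\tau I)z$. Also $\|A_Q\|\le\sqrt{2q}$. Since $D_H$ dominates $D_T$ and $D_Q$, \eqref{basic} yields
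\[
t\le(1+\tau)^{-1/2}+\frac{\sqrt{2q}}{\sqrt{2q}+\tau},
\]
which is (b).

(c) Put $\mu=\tau t$, $\beta=\min\{t,1/\mu\}$ and $p=v-1$. There is a nonzero $z\ge0$ with $z'A_Hz\ge\beta z'D_Hz+\mu\|z\|^{2}$. Scale $z$ so that its largest entry is $z_o=1$. Take a spanning tree rooted at $o$ that contains all edges at $o$, and write $j^{*}$ for the parent of $j$. The other $q$ edges form a graph $Q$ on the $p$ nodes different from $o$. Dropping nonpositive terms gives
\begin{equation}\label{tree}
\mu\le\sum_{j\ne o}\big(2z_{j^{*}}z_j-\beta z_{j^{*}}^{2}-\mu z_j^{2}\big)+z'A_Qz .
\end{equation}
Let $w_j=\max\{z_j,\beta\}$ for $j\ne o$. We claim that the $j$-th summand is at most $2w_j-\beta-\mu w_j^{2}$. If $z_j\ge\beta$, this holds because $y\mapsto2yz_j-\beta y^{2}$ increases on $[0,1]$. If $z_j<\beta$, the summand is at most $(1/\beta-\mu)z_j^{2}\le(1/\beta-\mu)\beta^{2}$, which is the claimed bound.

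Since also $z'A_Qz\le w'A_Qw$, inequality \eqref{tree} shows that the vector $(1,w)$ has Rayleigh quotient at least $\mu$ for the matrix
\[
\begin{pmatrix}-\beta p&\one'\\ \one&A_Q\end{pmatrix}.
\]
Let $\nu\ge\mu$ be the algebraically largest eigenvalue of this matrix. The off-diagonal entries are nonnegative, so $\nu$ has an eigenvector $f\ge0$ with largest entry $1$.

If $f_o=1$, then
\[
\nu(\nu+\beta p)=\sum_{j\ne o}\nu f_j\le\sum_{j\ne o}(1+\deg_Qj)=p+2q .
\]
Thus $\mu^{2}\le2q+(1-\beta\mu)p=2q+(1-\tau t^{2})_+\,p$. Otherwise $f_i=1$ for some $i\ne o$. Summing over the neighbors $j$ of $i$ in $Q$,
\[
\nu^{2}=\nu f_o+\sum_{j}\nu f_j\le\nu+\deg_Qi+\sum_j\deg_Qj\le\nu+2q .
\]
Thus $\mu^{2}-\mu\le\max\{0,\nu^{2}-\nu\}\le2q$. Either bound implies (c).
\end{proof}

\subsection{Proof of Lemma \ref{Pop}}
\begin{proof}
We have $c\rho\le\Omega(i,j)\le\rho$, so the entries of $\sL$ are of order $s/n$. Hence its Perron eigenvalue satisfies $\lambda_1\asymp s$, and the entries of $\eta_1=\sL\eta_1/\lambda_1$ are positive and comparable to each other. Also $\lambda_1\le1$, because $z'\Omega z\le z'\sD z$.

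By (A2), the eigenvalues of $\Pi'\Pi$ lie in $[c_0n,n]$. Therefore $\sigma\asymp d$ and $|\lambda_K|\ge\sigma/(d+\tau)\ge cs$. The rows of $\sL$ have norm $O(s/\sqrt n)$, so $\eta_j=\sL\eta_j/\lambda_j$ has entries $O(n^{-1/2})$.

Finally, the matrix with entries $\sL(i,j)\eta_1(j)/(\lambda_1\eta_1(i))$ is stochastic, and its entries are at least $c/n$. By Doeblin's bound, its other eigenvalues have modulus at most $1-c$. As $K\ge2$, we get $|\lambda_K|\le(1-c)\lambda_1$.
\end{proof}

\section{Reduction to small sets}

\subsection{Proof of Lemma \ref{Local}}
The use of the $\ell_\infty\to\ell_2$ norm for sparse graphs follows \citet{LLV}.
\begin{proof}
Put $M=\xi d\sqrt n$. Let $\mathcal E$ be the event that
\begin{align}
&|u'(A-\Omega)y|\le5n\sqrt d\quad\text{for all }u,y\in[-1,1]^{n},\label{E1}\\
&\text{the $j$-th largest degree is at most }4d+4\log(en/j)+2M/j\quad\text{for all }j.\label{E2}
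\end{align}
It suffices to check \eqref{E1} for sign vectors. For each pair of them, $u'(A-\EE A)y$ is a sum of independent centered terms bounded by $2$, with total variance at most $2nd$. By Bernstein's inequality its modulus exceeds $4n\sqrt d$ with probability at most $2e^{-3n}$. The diagonal of $\Omega$ adds at most $d$. A union bound over the $4^{n}$ pairs shows that \eqref{E1} fails with probability at most $e^{-n}$.

The number $Y$ of edges touching a given set of $j$ nodes satisfies $\EE e^{Y}\le e^{2jd}$. So $Y>2jd+2j\log(en/j)+M$ has probability at most $(en/j)^{-2j}e^{-M}$. There are at most $(en/j)^{j}$ such sets, and the degrees in a set sum to at most $2Y$. Hence \eqref{E2} fails with probability at most $e^{-M}$. By (A1), $e^{-n}+e^{-M}$ is negligible. From now on we work on $\mathcal E$.

(a) Let $U=\{i:|D_i-\delta_i|>\xi^{2}d\}$. Taking $y=\one$ in \eqref{E1} gives $\sum_i|D_i-\delta_i|\le5n\sqrt d$. Hence $\bar d\asymp d$ and $|U|\le5n/(\xi^{2}\sqrt d)\le\xi^{2}n$. The bound on the edges inside a set $S$ follows from \eqref{E1} with $u=y=\one_S$. The degree bound follows from \eqref{E2} with $j=1$. We also record that
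\begin{equation}\label{vol}
\sum_{i\in U}D_i\le2\xi^{2}nd,\qquad \sum_{i\in U}D_i^{2}\le C(\xi^{2}nd^{2}+n+M^{2})\le C\xi^{2}nd^{2}.
\end{equation}
The second bound uses \eqref{E2} and $\sum_{j\le n}\log^{2}(en/j)=O(n)$.

(b) Let $\|y\|_\infty\le1$, and first consider $w=W(U^{c},U^{c})y_{U^{c}}$. For $i,j\notin U$,
\[
L_\tau(i,j)=(1+O(\xi^{2}))\frac{A(i,j)}{\sqrt{(\delta_i+\tau)(\delta_j+\tau)}} .
\]
Within this block the row sums of $L_\tau$ and $\sL$ are $O(s)$, so $\|w\|_\infty\le Cs$. By \eqref{E1}, $\|w\|_1\le C\xi^{2}sn+Cn\sqrt d/(d+\tau)\le C\xi^{2}sn$. Hence $\|w\|\le C\xi s\sqrt n$.

The part of $\sL$ outside this block has Frobenius norm at most $C\xi s$. The part of $L_\tau$ outside it contributes at most $\|L_\tau\one_U\|+\|(L_\tau\one_{U^{c}})_U\|$. If $\tau\le d$, then $s\ge1/2$. The first term is at most $\sqrt{|U|}$ because $\|L_\tau\|\le1$, and the square of the second is at most $C\sum_{i\in U}D_i/d$. If $\tau>d$, then $L_\tau\le A/\tau$ entrywise, and nodes outside $U$ have degree at most $2d$. So each term is at most
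\[
\tau^{-1}\Big(\sum_{i\in U}D_i^{2}+2d\sum_{i\in U}D_i\Big)^{1/2}.
\]
In both cases \eqref{vol} gives the bound $C\xi s\sqrt n$.

(c) For $|S|\le\xi n$ we have $\|\sL(S,S)\|\le C\xi s$, so $\Lambda\le\|W\|+C\xi s$. Conversely, let $y$ be a unit vector and $S=\{i:|y_i|>(\xi n)^{-1/2}\}$, so that $|S|\le\xi n$. Write $y=y_1+y_2$ with $y_1$ supported on $S$ and $y_2$ on $S^{c}$. By (b),
\[
|y'Wy|\le|y_1'Wy_1|+3\|Wy_2\|\le\Lambda+C\xi s+C\sqrt\xi\,s.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{Dichotomy}}
\begin{proof}
Put $\theta=|\lambda_K|$. Lemmas \ref{Pop} and \ref{Local}(b) give
\begin{equation}\label{WV}
\|WV\|=o(\theta),
\end{equation}
so $\|(L_\tau-\lambda_j)\eta_j\|=o(\theta)$ for $j\le K$. We use the following fact. If $u$ is a unit vector with $\|(L_\tau-\mu)u\|=o(\theta)$, then its projection on the eigenvectors of $L_\tau$ whose eigenvalues are at least $\epsilon\theta/2$ away from $\mu$ has norm $o(1)$.

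Suppose $\|W\|\le(1-\epsilon)\theta$. As $\sL$ has rank $K$, Weyl's inequality gives $|\lambda_{K+1}(L_\tau)|\le(1-\epsilon)\theta$. By the fact, $\|V-\hat V\hat V'V\|=o(1)$. For subspaces of equal dimension this norm equals $\|\hat V\hat V'-VV'\|$.

Suppose $\|W\|\ge(1+\epsilon)\theta$, and let $Wu=\mu u$ with $\|u\|=1$ and $|\mu|=\|W\|$. Then $\|V'u\|=\|V'Wu\|/|\mu|=o(1)$, and so $\|(L_\tau-\mu)u\|=\|\sL u\|=o(\theta)$. If $|\lambda_K(L_\tau)|\ge(1+\epsilon/2)\theta$, the fact gives $\|\hat V'\eta_K\|=o(1)$. Otherwise it gives $\|u-\hat V\hat V'u\|=o(1)$. Testing $\hat V\hat V'-VV'$ on $\eta_K$ in the first case, and on $u$ in the second, completes the proof.
\end{proof}

\section{Probability of a bad small set}

\subsection{Proof of Lemma \ref{Upper}}
In each case we prune a bad set until the remaining graphs are few enough for a union bound. This is in the spirit of the cores of \citet{HMS} and \citet{Basak}.
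\begin{proof}
Suppose $|S|\le\xi n$ and $\|L_\tau(S,S)\|\ge(1-\epsilon)\theta$.

\medskip\noindent\textbf{Case 1: $\tau=O(d)$.} Here $\theta\ge c$.

\emph{Pruning.} Starting from $S$, repeatedly remove a node $i$ that has fewer than $\epsilon^{2}D_i$ neighbors among the remaining nodes. For an edge $ij$ that disappears when $i$ is removed, use $2|z_iz_j|\le z_i^{2}/\epsilon+\epsilon z_j^{2}$. The removed edges contribute at most $2\epsilon z'Dz$ to $z'Az$, and hence at most $2\epsilon$ to $\|L_\tau(S,S)\|$. Replacing the degrees of the network by those of a subgraph only increases the entries. So some connected component $H$ of what remains has $\|L_\tau(H)\|\ge\theta-3\epsilon$.

Let $H$ have $v$ nodes, cycle rank $q$ and $m=v-1+q$ edges. Each node $i$ of $H$ has $D_i\le\deg_H(i)/\epsilon^{2}$. Thus at most $2m/\epsilon^{2}$ edges of the network leave the node set of $H$.

\emph{Cost.} Under (B1) we have $x\to\infty$, so $I=\Icl$. Lemma \ref{Graphs}(a),(b) shows that $v$ and $\sqrt{2q}$ are both at least $k(\theta-4\epsilon)\ge(1-C\epsilon)k$. Under (B2), $v\dmin+q\ell\ge J(\theta_0-4\epsilon)=I$ for small $\epsilon$. In both cases
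\begin{equation}\label{cost1}
v\dmin+q\ell\ge(1-C\epsilon)I .
\end{equation}

\emph{Counting.} Fix a set of $v\le\xi n$ nodes. The number $Y$ of edges leaving it is independent of the edges inside, and $\EE Y\ge v(\dmin-\xi d)$. With $C_\epsilon=\epsilon^{-2/\epsilon^{2}}$,
\[
\PP(Y\le2m/\epsilon^{2})\le C_\epsilon^{m}\,\EE\epsilon^{Y}\le C_\epsilon^{m}e^{-(1-\epsilon)v(\dmin-\xi d)} .
\]
By Cayley's formula the set carries at most $v^{v-2}v^{2q}/q!$ connected graphs of cycle rank $q$. Each is present with probability at most $\rho^{m}$. Also $\binom nv v^{v-2}\rho^{v-1}\le n(ed)^{v}$ and $\log(eC_\epsilon d)=o(\dmin)$. So the probability that some such $H$ with parameters $(v,q)$ exists is at most
\begin{equation}\label{count1}
n\,e^{-(1-\epsilon-o(1))v\dmin}\,\frac{(C_\epsilon v^{2}\rho)^{q}}{q!},
\end{equation}
uniformly in $v$ and $q$.

If $v>d\rho^{-\epsilon/2}$, we sum the last factor over $q$. The result is at most $\exp(C_\epsilon\xi vd)$, so these terms total at most $\sum_{v>d\rho^{-\epsilon/2}}ne^{-v\dmin/2}$. This is negligible, because $\rho^{-\epsilon/2}\ge n^{\epsilon/4}$.

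If $v\le d\rho^{-\epsilon/2}$, the last factor is at most $\rho^{(1-\epsilon)q}\exp(C_\epsilon v^{2}\rho^{\epsilon})$, and $v^{2}\rho^{\epsilon}=o(vd)$. Then \eqref{count1} is at most $ne^{-(1-2\epsilon)(v\dmin+q\ell)}$. Since $\sum_{v\ge1,q\ge0}e^{-\epsilon(v\dmin+q\ell)}\le1$, the sum over the pairs that satisfy \eqref{cost1} is at most $ne^{-(1-C\epsilon)I}$.

\medskip\noindent\textbf{Case 2: $\tau/d\to\infty$.} Here $\theta\to0$ and $k\sim\tau\theta\asymp d$. Therefore $k\dmin=o(k^{2}\ell)$ and
\[
I\sim\frac{k^{2}}{\psi(x)},\qquad\text{where }\psi(y)=\max\Big\{\frac2\ell,\frac{1-y}{\log d}\Big\}.
\]
We may work on $\mathcal E$, so that $S$ spans at most $\xi^{2}nd$ edges.

\emph{Pruning.} Put $h=d^{2}/\log^{3}d$. In the graph induced on $S$, repeatedly remove an edge $ij$ whose current degrees $g_i,g_j$ satisfy $g_ig_j<h$. For such an edge,
\[
2|z_iz_j|\le\sqrt{g_ig_j}\Big(\frac{z_i^{2}}{g_i}+\frac{z_j^{2}}{g_j}\Big)\le\sqrt h\Big(\frac{z_i^{2}}{g_i}+\frac{z_j^{2}}{g_j}\Big).
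\]
At a fixed node $i$, the values of $g_i$ at successive removals are distinct positive integers below $h$. So the adjacency matrix of the removed edges has norm at most $\sqrt h(1+\log h)=o(d)$. These edges contribute $o(d/\tau)=o(\theta)$ to $\|L_\tau(S,S)\|$. Hence some connected component $H$ of what remains has $\|L_\tau(H)\|\ge t$, where $t=(1-2\epsilon)\theta$. Every edge $ij$ of $H$ satisfies $\deg_H(i)\deg_H(j)\ge h$. Let $H$ have $p+1$ nodes and $m=p+q$ edges.

\emph{Cost.} Lemma \ref{Graphs}(c) gives
\[
(\tau t)^{2}-\tau t\le2q+(1-\tau t^{2})_+\,p\le\psi(\tau t^{2})\,(p\log d+q\ell).
\]
We claim that $\psi(\tau t^{2})\le(1+C\epsilon)\psi(x)$. Note that $\tau t^{2}\ge(1-5\epsilon)x$, and that by (B1) one of $x-1$, $1-x$ and $\log d/\log n$ is at least $c$. If $x\ge1+c$, both values of $\psi$ equal $2/\ell$ for small $\epsilon$. Otherwise $\psi(\tau t^{2})\le\psi(x)+C\epsilon/\log d$ and $\psi(x)\ge c/\log d$. This proves the claim, and so
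\begin{equation}\label{cost2}
p\log d+q\ell\ge(1-C\epsilon)I .
\end{equation}

\emph{Counting.} There are at most $n(en/p)^{p}$ choices for the node set of $H$, and at most $4^{m}$ degree sequences on it. Given the degrees, their products over all pairs of nodes sum to at most $2m^{2}$. So at most $2m^{2}/h$ pairs can be edges, and there are at most $(2em/h)^{m}$ ways to choose $m$ of them. The expected number of such subgraphs is therefore at most
\[
n\Big(\frac{en}{p}\Big)^{p}\Big(\frac{8em\rho}{h}\Big)^{p+q}\le n\Big(\frac{8e^{2}d}{h}\Big)^{p}\Big(\frac{8e^{2}m\rho}{h}\Big)^{q},
\]
where we used $(em/p)^{p}\le e^{m}$.

Since $m\le\xi^{2}nd$, both brackets on the right are at most $1/4$. The terms with $m>h\rho^{-\epsilon/2}$ thus total at most $\sum_{m>h\rho^{-\epsilon/2}}nm4^{-m}$, which is negligible. Each remaining term is at most $ne^{-(1-\epsilon)(p\log d+q\ell)}$. Since $\sum_{p\ge1,q\ge0}e^{-\epsilon(p\log d+q\ell)}\le1$, the sum over the pairs that satisfy \eqref{cost2} is at most $ne^{-(1-C\epsilon)I}$.
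\end{proof}

\subsection{Proof of Lemma \ref{Lower}}
\begin{proof}
Let $N_0=\{i:\delta_i=\dmin\}$, so that $|N_0|\ge c_0n$. We use that $1-y\ge e^{-(1+2\rho)y}$ for $0\le y\le\rho$.

\emph{The clique.} This construction works for every sequence $\tau$. Fix $T\subset N_0$ with $v=\lceil k((1+\epsilon)\theta)\rceil+2$ nodes, so that $v\le(1+C\epsilon)k+3$. Let $\mathcal C$ be the event that $T$ is a clique and no edge leaves it. On $\mathcal C$ we have $\Lambda\ge(v-1)/(v-1+\tau)\ge(1+\epsilon)\theta$, and
\begin{equation}\label{clique}
\PP(\mathcal C)\ge(c\rho)^{v^{2}/2}e^{-(1+2\rho)v\dmin}.
\end{equation}
Under (B1), $k\to\infty$ and $\log n=o(\Icl)$. Hence $\PP(\mathcal C)\ge ne^{-(1+C\epsilon)\Icl}$.

\emph{The star.} Assume (B1) and $\Ist<\Icl$. Then $x<1$, which forces $\tau\ge cd^{2}$, and the inequality $\Ist<\Icl$ gives $1-x\ge\log d/\log n$. So $1-x\ge c$ by (B1). Put $t=(1+2\epsilon)\theta$ and
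\[
\Delta=\Big\lceil\frac{(\tau t)^{2}}{1-\tau t^{2}}\Big\rceil\le(1+C\epsilon)\frac{k^{2}}{1-x}.
\]
Note that $\Delta\asymp d^{2}$. Split the nodes into two halves. For $i$ in the first half, let $\Delta_i$ be its number of neighbors in the second. These variables are independent, and
\[
\PP(\Delta_i\ge\Delta)\ge\binom{\lfloor n/2\rfloor}{\Delta}(c\rho)^{\Delta}(1-\rho)^{n}\ge e^{-(1+o(1))\Delta\log d}.
\]
So some $\Delta_i$ is at least $\Delta$ with probability at least $c\min\{1,ne^{-(1+C\epsilon)\Ist}\}$.

Condition on the first such $i$ and on its set $B$ of neighbors in the second half. The edges other than those from $i$ to the second half are conditioned only on a decreasing event. By Harris' inequality, each of them has conditional probability at most $\rho$. By Markov's inequality, with conditional probability at least $1/2$, both $D_i-\Delta_i$ and the average of $D_j$ over $j\in B$ are at most $5d$. Jensen's inequality then gives
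\[
\sum_{j\in B}L_\tau(i,j)^{2}\ge\frac{\Delta_i}{(\Delta_i+5d+\tau)(5d+\tau)}\ge(1-o(1))\frac{\Delta}{(\Delta+\tau)\tau}\ge(1-o(1))t^{2}.
\]
On $\mathcal E$ we have $|B|+1\le\xi n$, and hence $\Lambda\ge(1+\epsilon)\theta$. Subtracting the negligible $\PP(\mathcal E^{c})$ only changes $c$.

\emph{Fixed $\tau$.} Under (B2), $I=J(\theta_0+2\epsilon)$ for small $\epsilon$. Choose a graph $H$ that attains this minimum. Its parameters $v$ and $q$ are bounded, and $\|L_\tau(H)\|\ge(1+\epsilon)\theta$. Let $Y$ count the components of the network that lie in $N_0$ and are isomorphic to $H$. Then
\[
\EE Y\ge\binom{|N_0|}{v}(c\rho)^{v-1+q}e^{-(1+2\rho)v\dmin}\ge ne^{-(1+o(1))I}.
\]
Distinct components are disjoint, and the events for two disjoint copies share only the absence of $v^{2}$ edges. So $\EE Y^{2}\le\EE Y+(1-\rho)^{-v^{2}}(\EE Y)^{2}$. It follows that $\PP(Y>0)\ge(\EE Y)^{2}/\EE Y^{2}\ge c\min\{1,\EE Y\}$.
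\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{Main}}
\begin{proof}
By passing to subsequences, we may assume that $\tau=O(d)$ or $\tau/d\to\infty$. Let $\mathcal F$ be either of the two events in the theorem. For each small $\epsilon$, Lemmas \ref{Local}(c) and \ref{Dichotomy} give
\[
\{\Lambda\ge(1+\epsilon)\theta\}\cap\mathcal E\ \subset\ \mathcal F\ \subset\ \{\Lambda\ge(1-\epsilon)\theta\}\cup\mathcal E^{c}.
\]
Since $I=O(d^{2}\log n)$, negligible terms can be absorbed. Lemmas \ref{Upper} and \ref{Lower} then yield
\[
c\min\{1,ne^{-(1+C\epsilon)I}\}\le\PP(\mathcal F)\le2\min\{1,ne^{-(1-C\epsilon)I}\}.
\]
Take logarithms, use $I\to\infty$, and let $\epsilon\to0$.
\end{proof}

\subsection{Proof of Corollary \ref{Choice}}
\begin{proof}
Let $\theta=|\lambda_K|$. We have $\mathcal C\cap\mathcal E\subset\mathcal F_\gamma$. Using \eqref{clique} and letting $\epsilon\to0$, we get
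\begin{equation}\label{R}
\limsup R\le\limsup(k/\sigma)^{2}
\end{equation}
for every sequence $\tau$. By passing to subsequences, it suffices to consider three cases.

If $\tau=o(d)$, then $k=o(d)$ and $R\to0$.

If $\tau/d\to\infty$, then $\tau\sD_\tau^{-1}$ tends to the identity in norm, so $\tau\theta\sim\sigma$. Hence $k\sim\sigma$ and $x\sim\sigma^{2}/\tau$. Now \eqref{R} gives (a), and Theorem \ref{Main} gives (c) and (d), because $\log n=o(\sigma^{2}\ell)$.

If $\tau\asymp d$, it is enough by \eqref{R} to show that $\sigma\ge k+cd$. Let $Z_+$ and $Z_-$ be the spans of the vectors $\sD_\tau^{-1/2}\eta_j$ with $\lambda_j>0$ and $\lambda_j<0$. Their dimensions sum to $K$. For $z\in Z_\pm$,
\[
(1-\theta)\big(\pm z'\Omega z-k\|z\|^{2}\big)=\big(\pm z'\Omega z-\theta z'\sD_\tau z\big)+\frac\theta2\sum_{i,j}\Omega(i,j)(z_i\mp z_j)^{2},
\]
and both terms on the right are nonnegative. On $Z_-$ the second term is at least $cd\|z\|^{2}$. On $Z_+$ it is at least $cd\|z-\bar z\one\|^{2}$, where $\bar z$ is the mean entry of $z$. The first term on $Z_+$ is at least $(\lambda_1-\theta)(g'z)^{2}$ with $g=\sD_\tau^{1/2}\eta_1$.

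By Lemma \ref{Pop}, $\lambda_1-\theta\ge c$ and all entries of $g$ are of order $\sqrt{d/n}$. Therefore $\sqrt{dn}\,|\bar z|\le C|g'z|+C\sqrt d\,\|z-\bar z\one\|$, and the two terms sum to at least $cd\|z\|^{2}$ on $Z_+$ as well. By the Courant--Fischer theorem, $\Omega$ has $K$ eigenvalues of modulus at least $k+cd$.
\end{proof}

\subsection{Proof of Theorem \ref{Member}}
We use the following guarantee for SP \citep[Theorem 1.1]{GV}. Let $B$ be a nonsingular $K\times K$ matrix with condition number $\kappa$ and least singular value $\sigma_{\min}$. Let $G$ be a nonnegative matrix with row sums at most one, whose rows include all $K$ coordinate vectors. Suppose that each row of the input is within distance $\zeta$ of the corresponding row of $GB$, where $\zeta\le c\,\sigma_{\min}/(\sqrt K\kappa^{2})$. Then each row of $B$ is within distance $C\kappa^{2}\zeta$ of a row selected by SP.

\begin{proof}
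Condition (B1) holds with $I=\Icl$, and $\log n=o(\Icl)$.

\emph{Upper bound.} By Theorem \ref{Main}, it suffices to show that the algorithm succeeds on $\mathcal E\setminus\mathcal F_{r^{2}}$. On this event there is an orthogonal matrix $O$ such that $\hat V-VO$ has Frobenius norm at most $\sqrt{2K}r^{2}$. The matrices $\sD_\tau^{1/2}V$ and $\Pi$ have the same column space; this is the ideal simplex of \citet{QW}. Hence
\[
\sqrt{n/(\bar d+\tau)}\,\sD_\tau^{1/2}VO=\Pi B
\]
for some $K\times K$ matrix $B$. The singular values of the left side and of $\Pi$ are of order $\sqrt n$, so those of $B$ are of order one.

Call row $i$ \emph{accurate} if $\|X(i,:)-\Pi(i,:)B\|\le r/2$. If $|D_i-\delta_i|\le\xi^{2}d$, this distance is at most $C\sqrt n\,\|(\hat V-VO)(i,:)\|+C\xi^{2}$. By Lemma \ref{Local}(a) and Markov's inequality, at most $Cr^{2}n$ rows are inaccurate. This is less than $c_0n/2$ if $r_0$ is small.

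Consequently each community has at least $c_0n/2$ accurate pure rows, and all of them are kept. Every kept row is within distance $r$ of an accurate row, and hence within $2r$ of a convex combination of the rows of $B$. So the kept rows span $\mathbb R^{K}$, and the guarantee for SP applies with $\zeta=2r$. After reordering, $\|X(\hat{\mathcal I},:)-B\|\le Cr$. For accurate $i$ we get $X(i,:)X(\hat{\mathcal I},:)^{-1}=\Pi(i,:)+O(r)$, and the error remains $O(r)$ after truncation and scaling. The inaccurate rows add at most $Cr^{2}$ to the mixed-Hamming error.

\emph{Lower bound.} Condition on the event $\mathcal C$ of \eqref{clique}. The network outside $T$ is an MMSB on $n-v$ nodes that satisfies (A1) and (A2) with slightly different constants. Since $v=o(n)$, its population regularized Laplacian, padded with zeros, differs from $\sL$ by $o(s)$ in Frobenius norm. So its $K$-th leading eigenvalue has modulus $(1+o(1))\theta$.

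Apply Theorem \ref{Main} and \eqref{WV} to this smaller network. With conditional probability tending to one, its matrices $W$ and $V$ satisfy $\|W\|\le\theta$ and $\|WV\|=o(\theta)$, and $\bar d\le Cd$. Up to an error of norm $o(\theta)$, its regularized Laplacian is then block diagonal with respect to the column space of $V$ and its orthogonal complement. The second block has norm at most $\theta$. So at most $K-1$ of its eigenvalues have modulus at least $(1+\epsilon)\theta$.

The clique has one eigenvalue that is at least $(1+\epsilon)\theta$, with eigenvector $\one_T$, and its other eigenvalues are smaller in modulus. Hence $\hat Vu=\one_T/\sqrt v$ for some unit vector $u$. For $i\notin T$ we get $X(i,:)u=0$. For $i\in T$, since $v\le Cd$,
\[
X(i,:)u=\sqrt{\frac{n(v-1+\tau)}{v(\bar d+\tau)}}\ge c\sqrt{n/d}\to\infty .
\]
So the rows of $T$ are discarded, all kept rows are orthogonal to $u$, and the algorithm stops. Together with \eqref{clique}, letting $\epsilon\to0$ gives the lower bound.

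Finally, for $\tau=d^{3/2}$ we have $x\to\infty$ and $\Icl\sim\sigma^{2}\ell/2$.
\end{proof}

\end{document}
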